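# A direct proof of the spectral representation for kernel-based interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Gauthier and Bay expanded the minimal norm solution of a kernel-based interpolation problem along the eigenfunctions of an integral operator. We prove their theorem in its full generality from elementary Hilbert space geometry and dominated convergence. The proof uses no compactness theorem and extracts no subsequence. The diagonalizability of the operator, on which the earlier proofs rest, is obtained as a consequence.

**Résumé.** — Gauthier et Bay ont développé la solution de norme minimale d'un problème d'interpolation à noyaux suivant les fonctions propres d'un opérateur intégral. Nous démontrons leur théorème, en toute généralité, par la géométrie hilbertienne élémentaire et la convergence dominée, sans théorème de compacité ni extraction de sous-suite. La diagonalisation de l'opérateur en découle.

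## Contents

1. Introduction
2. Hilbert subspaces and minimal norm interpolation
3. Eigenfunctions associated with a regular embedding
4. Representation of the optimal interpolator
5. An example without domination

## 1. Introduction

We consider the recovery of an element $\varphi$ of a Hilbert subspace $\mathcal H$ of a topological vector space $E$ from the numbers $\langle\varphi,e'\rangle_{E,E'}$, where $e'$ runs over a linear subspace $M$ of the dual $E'$. The dimension of $M$ may be infinite, as it is for boundary data. B. Gauthier and X. Bay [2, Theorem 4.1] showed that, when the data can be parameterized as a square-integrable function, the interpolator of minimal norm is an explicit series built from the eigenfunctions of an integral operator. The purpose of this note is to simplify the proof of that result.

The difficulty is to show that there are enough eigenfunctions. In [2], the operator is diagonalized through Hilbert-Schmidt theory, and the basis is carried back to $\mathcal H$ by means of a second Hilbert subspace and its kernel. A shorter route is to prove that the embedding into $L^2$ is compact and to apply the spectral theorem. It can be found in I. Steinwart and C. Scovel [9, Lemmas 2.3 and 2.12] (see also [8, Theorem 2.1]). A quick proof of compactness by dominated convergence is recorded by C. Carmeli, E. De Vito and A. Toigo [1, Proposition 6]. These are the works closest to ours. The recent survey [3] of Mercer's theorem also relies on the spectral theory of compact operators.

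Our argument bypasses that theory. We take a maximizing sequence for the $L^2$ norm on the unit sphere of the subspace missed by the eigenfunctions. Since this subspace contains no eigenvector with positive eigenvalue, *the whole sequence tends pointwise to zero*. By dominated convergence, the supremum is zero.

The ingredients are classical. Maximizing a quadratic form is the method of Hilbert and F. Riesz [5, Chapter VI], and the pairing of two systems of eigenfunctions is due to E. Schmidt [6]. Our density step is the usual proof that a self-adjoint operator has no residual spectrum, and weakly null approximate eigenvectors are familiar from Weyl's criterion [4, Chapters VI and VII]. Dominated convergence is used as in [1]. We claim only the way these are combined, which makes compactness unnecessary.

Section 2 fixes the setting. Section 3 introduces the eigenfunctions and proves their completeness (Proposition 3.2). Section 4 deduces the theorem and compares the proof with the earlier ones. Section 5 shows where the argument stops when the integrability condition is removed.

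## 2. Hilbert subspaces and minimal norm interpolation

Let $E$ be a real, separated, locally convex and quasi-complete space. Let $\mathcal H$ be a *Hilbert subspace* of $E$ in the sense of L. Schwartz [7], that is, a Hilbert space continuously included in $E$. It need not be separable. By the Riesz representation theorem, each $e'\in E'$ determines an element $T_{\mathcal H}e'$ of $\mathcal H$ such that

$$\forall h\in\mathcal H,\quad \langle h,e'\rangle_{E,E'}=(h|T_{\mathcal H}e')_{\mathcal H}. \tag{2.1}$$

Given a linear subspace $M$ of $E'$, let $\mathcal H_M$ be the closure of $T_{\mathcal H}(M)$ in $\mathcal H$, and let $P_{\mathcal H_M}$ be the orthogonal projection onto it. By (2.1),

$$\mathcal H_0:=\mathcal H_M^\perp=\{h\in\mathcal H:\ \langle h,e'\rangle_{E,E'}=0\text{ for all }e'\in M\}.$$

The elements of $\mathcal H$ that agree with $\varphi\in\mathcal H$ on $M$ thus form the set $\varphi+\mathcal H_0=P_{\mathcal H_M}[\varphi]+\mathcal H_0$. By Pythagoras' theorem, the one of least norm is $P_{\mathcal H_M}[\varphi]$. It is called the *optimal interpolator*.

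## 3. Eigenfunctions associated with a regular embedding

### 3.1. The embedding and its integral operator

Let $(\mathcal S,\mathcal A,\nu)$ be a $\sigma$-finite measure space and write $L^2=L^2(\mathcal S,\nu)$. For a map $\gamma:\mathcal S\to E'$, set

$$k_s=T_{\mathcal H}\gamma s\quad\text{and}\quad \mathfrak Fh(s)=\langle h,\gamma s\rangle_{E,E'}=(h|k_s)_{\mathcal H}.$$

**Definition 3.1** ([2, Definition 3.2]). — *The map $\mathfrak F$ is a* regular embedding *of $\mathcal H_M$ into $L^2$ when:*

- C-i. *each function $\mathfrak Fh$, $h\in\mathcal H$, is measurable;*
- C-ii. *$(s,t)\mapsto(k_s|k_t)_{\mathcal H}$ is measurable;*
- C-iii. *$N=\int_{\mathcal S}\|k_s\|_{\mathcal H}^2\,d\nu(s)$ is finite;*
- C-iv. *$\mathfrak Fh$ vanishes $\nu$-almost everywhere exactly when $h\in\mathcal H_0$.*

We assume these conditions throughout Sections 3 and 4. The Cauchy-Schwarz inequality gives

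$$\big(\mathfrak Fh(s)\big)^2\leqslant\|h\|_{\mathcal H}^2\,\|k_s\|_{\mathcal H}^2. \tag{3.1}$$

Hence $\mathfrak F:\mathcal H\to L^2$ is bounded, with $\|\mathfrak F\|^2\leqslant N$. Let ${}^t\mathfrak F$ be its adjoint and put $\mathcal L=\mathfrak F\,{}^t\mathfrak F$. For $f\in L^2$ and $e'\in E'$, equation (2.1) yields

$$\langle{}^t\mathfrak Ff,e'\rangle_{E,E'}=(f|\mathfrak FT_{\mathcal H}e')_{L^2}=\int_{\mathcal S}f(s)\langle k_s,e'\rangle_{E,E'}\,d\nu(s).$$

In other words, ${}^t\mathfrak Ff=\int_{\mathcal S}f(s)k_s\,d\nu(s)$ as a weak integral. The choice $e'=\gamma t$ shows that $\mathcal L$ is the integral operator of [2]:

$$\mathcal Lf(t)=\int_{\mathcal S}(k_s|k_t)_{\mathcal H}\,f(s)\,d\nu(s).$$

### 3.2. Two orthonormal systems

For every $\lambda>0$, choose any orthonormal basis of $\ker(\mathcal L-\lambda\,\mathrm{Id})$, empty if this space is $\{0\}$. These spaces are mutually orthogonal because $\mathcal L$ is symmetric. The union of the bases is therefore an orthonormal system $\{\widetilde\phi_n,\ n\in\mathbb I_+\}$ of $L^2$, with $\mathcal L\widetilde\phi_n=\lambda_n\widetilde\phi_n$ and $\lambda_n>0$. This construction does not presuppose that $\mathcal L$ has any eigenvalue. Define

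$$\phi_n=\frac1{\lambda_n}\,{}^t\mathfrak F\widetilde\phi_n=\frac1{\lambda_n}\int_{\mathcal S}\widetilde\phi_n(s)\,k_s\,d\nu(s). \tag{3.2}$$

Then, for all $h\in\mathcal H$,

$$\mathfrak F\phi_n=\widetilde\phi_n\quad\text{and}\quad\lambda_n(\phi_n|h)_{\mathcal H}=(\widetilde\phi_n|\mathfrak Fh)_{L^2}. \tag{3.3}$$

Taking $h=\phi_m$ shows that the elements $\sqrt{\lambda_n}\phi_n$ are orthonormal in $\mathcal H$. For finite $J\subset\mathbb I_+$, Bessel's inequality then gives

$$\sum_{n\in J}\lambda_n=\int_{\mathcal S}\sum_{n\in J}\big(\sqrt{\lambda_n}\phi_n\big|k_s\big)_{\mathcal H}^2\,d\nu(s)\leqslant N. \tag{3.4}$$

In particular, $\mathbb I_+$ is at most countable.

### 3.3. Completeness

**Proposition 3.2.** — *The orthogonal complement $V$ of $\{\phi_n,\ n\in\mathbb I_+\}$ in $\mathcal H$ equals $\ker\mathfrak F$.*

*Proof.* — By (3.3), $h\in V$ if and only if $\mathfrak Fh$ is orthogonal to every $\widetilde\phi_n$. Hence $\ker\mathfrak F\subset V$. Suppose that the inclusion is strict, and set

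$$\lambda=\sup_{v\in V,\ \|v\|_{\mathcal H}=1}\|\mathfrak Fv\|_{L^2}^2\in(0,N],\qquad B=\lambda\,\mathrm{Id}-{}^t\mathfrak F\mathfrak F.$$

The operator $B$ is symmetric and $B\phi_n=(\lambda-\lambda_n)\phi_n$, so $B(V)\subset V$.

*Step 1: $B(V)$ is dense in $V$.* Let $w\in V$ be orthogonal to $B(V)$. Then $Bw\in V\cap V^\perp$, that is, ${}^t\mathfrak F\mathfrak Fw=\lambda w$. Applying $\mathfrak F$ shows that $\mathfrak Fw\in\ker(\mathcal L-\lambda\,\mathrm{Id})$. As $w\in V$, the function $\mathfrak Fw$ is orthogonal to the chosen basis of this space. So $\mathfrak Fw=0$, and $w=\lambda^{-1}\,{}^t\mathfrak F\mathfrak Fw=0$.

*Step 2: a maximizing sequence tends pointwise to zero.* Take unit vectors $v_j\in V$ with $\|\mathfrak Fv_j\|_{L^2}^2\to\lambda$. By the definition of $\lambda$, the symmetric form $(v|Bw)_{\mathcal H}$ is positive semidefinite on $V$. Its Cauchy-Schwarz inequality gives, for each $w\in V$,

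$$(v_j|Bw)_{\mathcal H}^2\leqslant\big(\lambda-\|\mathfrak Fv_j\|_{L^2}^2\big)\,(w|Bw)_{\mathcal H}\longrightarrow0.$$

Thus $(v_j|h)_{\mathcal H}\to0$ for all $h\in B(V)+V^\perp$. This subspace is dense in $\mathcal H$ by Step 1, and the $v_j$ have norm one, so the convergence holds for all $h\in\mathcal H$. With $h=k_s$, we obtain $\mathfrak Fv_j(s)\to0$ for every $s\in\mathcal S$.

By (3.1) and C-iii, dominated convergence applies and gives

$$\lambda=\lim_{j\to\infty}\int_{\mathcal S}\big(\mathfrak Fv_j(s)\big)^2\,d\nu(s)=0,$$

a contradiction. $\square$

## 4. Representation of the optimal interpolator

### 4.1. The spectral formula

The following statement contains [2, Theorem 4.1], together with the existence of the basis to which that theorem refers.

**Theorem 4.1** (Gauthier and Bay). — *Let $\mathfrak F$ be a regular embedding of $\mathcal H_M$ into $L^2(\mathcal S,\nu)$. Then $\mathcal L$ is diagonalizable in an orthonormal basis. For any choice of the $\widetilde\phi_n$ as in Section 3.2, the family $\{\sqrt{\lambda_n}\phi_n,\ n\in\mathbb I_+\}$ is an at most countable orthonormal basis of $\mathcal H_M$, and every $\varphi\in\mathcal H$ satisfies*

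$$P_{\mathcal H_M}[\varphi]=\sum_{n\in\mathbb I_+}\phi_n\int_{\mathcal S}\langle\phi_n,\gamma s\rangle_{E,E'}\,\langle\varphi,\gamma s\rangle_{E,E'}\,d\nu(s), \tag{4.1}$$

*with unconditional convergence in $\mathcal H$.*

*Proof.* — The family is orthonormal and at most countable by Section 3.2. By Proposition 3.2 and C-iv, its closed span is $(\ker\mathfrak F)^\perp=\mathcal H_0^\perp=\mathcal H_M$. Expanding the projection in this basis and using (3.3), we get

$$P_{\mathcal H_M}[\varphi]=\sum_{n\in\mathbb I_+}\lambda_n(\phi_n|\varphi)_{\mathcal H}\,\phi_n=\sum_{n\in\mathbb I_+}(\mathfrak F\phi_n|\mathfrak F\varphi)_{L^2}\,\phi_n,$$

which is (4.1).

Now let $f\in L^2$ be orthogonal to all the $\widetilde\phi_n$. Then $({}^t\mathfrak Ff|\phi_n)_{\mathcal H}=(f|\widetilde\phi_n)_{L^2}=0$ for every $n$, so Proposition 3.2 gives $\mathcal Lf=\mathfrak F\,{}^t\mathfrak Ff=0$. Any completion of $\{\widetilde\phi_n\}$ to an orthonormal basis of $L^2$ therefore diagonalizes $\mathcal L$. $\square$

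In any orthonormal basis that diagonalizes $\mathcal L$, the members with eigenvalue $\lambda$ form a basis of $\ker(\mathcal L-\lambda\,\mathrm{Id})$. Every choice of eigenfunctions allowed in [2] is thus covered. Since the inclusion $\mathcal H\subset E$ and the map $\mathfrak F$ are continuous, the series (4.1) also converges in $E$, weakly in $E$, and for the seminorm $\|\mathfrak F\,\cdot\|_{L^2}$.

*Remark 4.2.* — The proof never uses the $\sigma$-finiteness of $\nu$. Condition C-ii serves only to make the integrand in C-iii measurable.

### 4.2. Comparison with the earlier proofs

The shortest earlier proof that we know is assembled from [1] and [9]. Written out in full, it has four parts.

1. By dominated convergence, $\mathfrak F$ maps weakly null sequences to null sequences.
2. Bounded sequences in a Hilbert space have weakly convergent subsequences, by a diagonal argument or a weak compactness theorem. Hence $\mathfrak F$ and $\mathcal L$ are compact.
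3. The spectral theorem for compact operators is proved. A maximizing sequence consists of approximate eigenvectors, a subsequence converges, its limit is an eigenvector, and the argument is applied on orthogonal complements.
4. The eigenfunctions are transferred to $\mathcal H$.

Parts 1 and 2 can be replaced by a Hilbert-Schmidt estimate. One then needs the compactness of Hilbert-Schmidt operators, and so the compactness of norm limits of finite rank operators.

If compactness and the spectral theorem are granted, formula (4.1) follows in a few lines, but the difficulty then lies in the quoted results. The simplification concerns the complete argument. We keep dominated convergence, one maximizing sequence and the identities (3.3). All of Part 2, together with the extraction and passage to the limit in Part 3, is replaced by the density of $B(V)$. Relative to [2], we also dispense with the Hilbert structure on $\mathfrak F(\mathcal H)$, the identification of its kernel and integration on $\mathcal S\times\mathcal S$.

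## 5. An example without domination

Steps 1 and 2 use only the boundedness of $\mathfrak F$. The following standard example shows that boundedness cannot replace C-iii in the theorem.

Let $\mathcal H$ be the Sobolev space $H^1(\mathbb R)$, with $\|h\|_{\mathcal H}^2=\int(h^2+h'^2)$ and reproducing kernel $\frac12e^{-|s-t|}$. Take $E=\mathbb R^{\mathbb R}$, $\mathcal S=\mathbb R$ with Lebesgue measure, $\gamma s=\delta_s$ and $M=\operatorname{span}\{\delta_s,\ s\in\mathbb R\}$. Then $\mathcal H_M=\mathcal H$, the map $\mathfrak F$ is bounded, and C-i, C-ii and C-iv hold, while $N=+\infty$.

The operator $\mathcal L$ is the Fourier multiplier $(1+\xi^2)^{-1}$. It has no eigenvalue, since the level sets of this function are null. The sum in (4.1) is therefore empty, and the formula fails for every $\varphi\neq0$.

In the notation of Proposition 3.2, $V=\mathcal H$ and $\lambda=1$. A maximizing sequence of unit vectors is

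$$v_j(s)=(j+1/j)^{-1/2}\,e^{-|s|/j},\qquad\|\mathfrak Fv_j\|_{L^2}^2=\frac{j^2}{j^2+1}.$$

It tends pointwise to zero, as Step 2 predicts, but its $L^2$ mass spreads to infinity. Under C-iii, domination excludes this behavior.
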